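# Directional Components Analysis without a Spectral Gap: The Exact Range of the Truncated MMD Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Li and Song (2025) compare two samples through the first $d$ empirical eigen-directions of the maximum mean discrepancy (MMD), and calibrate the test by a weighted chi-squared bootstrap. Their null theory needs a fixed distribution, a fixed $d$ and an eigengap at $d$. We remove these restrictions. For a fixed distribution and a bounded kernel, the bootstrap reproduces the joint null law at all $N$ truncation levels as soon as both sample sizes diverge. For smooth radial kernels and well-conditioned data whose dimension $q$ diverges at any rate, it is valid if and only if $\min(d,q)=o(N)$. Beyond this threshold the test is strictly conservative, and we give its limiting size. The joint approximation also allows $d$ to be selected without sample splitting.

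## 1 Introduction

We determine how many empirical eigen-directions a kernel two-sample test can use before its weighted chi-squared calibration fails. The eigenvectors need not estimate any population object. What matters is whether they are spread over many observations.

Consider independent samples of sizes $n$ and $m$ from $P$ and $Q$, with $N=n+m$, and the hypothesis $H_0:P=Q$. The MMD test of Gretton et al. (2012) compares the mean embeddings $\mu_P$ and $\mu_Q$ in a reproducing kernel Hilbert space (RKHS). Cui, Li and Song (2025) replace the pooled Gram matrix by its best rank-$d$ approximation, which gives a statistic $\tilde D_N^d$. Their Theorem 4 states that, under $H_0$,

$$
\tilde D_N^d\xrightarrow{d}\sum_{i=1}^d\frac{\sigma_i}{p(1-p)}(\chi^2_{1,i}-1),\tag{1}
$$

where the $\sigma_i$ are the eigenvalues of the covariance matrix of the first $d$ population eigenfunctions. Their Lemma 6 justifies a bootstrap with estimated weights. Both results assume that $P$, the kernel and $d$ are fixed, that $n/N\to p\in(0,1)$, and that the population eigenvalues satisfy $\lambda_d>\lambda_{d+1}$.

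These assumptions exclude much of the intended use. For standard normal data in $\mathbb R^q$ and a Gaussian kernel, $\lambda_2$ has multiplicity $q$, so there is no gap at any $d$ between $2$ and $q$. Their simulations also take $q$ up to $1000$ with $N=200$. In those simulations the truncated test holds its level, while the untruncated spectral test of Gretton et al. (2009) is very conservative.

We prove three results on the null distribution.

1. Theorem 1 bounds the calibration error in finite samples, jointly over truncation levels, using only the diagonal of the truncated Gram matrix. It also gives a lower bound.
2. Theorem 2 treats a fixed distribution. It covers all $d\le N$ at once, with no eigengap and no restriction on $n/m$, and it contains (1).
3. Theorem 3, the main result, treats $q\to\infty$ and shows that $\min(d,q)=o(N)$ is necessary and sufficient. It accounts for both simulation findings above.

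The closest other work on truncation is Lacroix et al. (2026). They bound the null quantiles of a normalized truncated MMD and propose tuning $d$ without splitting. Their bounds require equal sample sizes, simple eigenvalues and gaps of order at least $N^{-1/2}$. Cai and Hu (2026) approximate maxima of degenerate U-statistics with nonrandom kernels, and control their bootstrap through the estimation error of population covariance operators. Here the truncated kernel is random and need not approach any population kernel. Gao and Shao (2023) and Yan and Zhang (2023) obtain high-dimensional normal limits for the untruncated, studentized MMD.

Several tools are borrowed. We couple random labels with independent ones as in Hájek (1960) and Filmus et al. (2018), after the U-centering of Székely and Rizzo (2014). The Gaussian replacement follows Mossel, O'Donnell and Oleszkiewicz (2010), with a smooth maximum as in Chernozhukov, Chetverikov and Kato (2013). Linearizing a kernel matrix is due to El Karoui (2010), and proving delocalization by leave-one-out arguments goes back to Erdős, Schlein and Yau (2009). The new steps are an anti-concentration bound for nested truncations and leverage bounds for the leading eigenspaces of a kernel matrix that hold for arbitrarily large $q/N$.

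Section 2 fixes the setting. Section 3 studies the empirical directions. Section 4 gives the null distribution, a power calculation and the selection of $d$. Section 5 concludes, and the appendices contain the proofs.

## 2 Preliminaries

Write $\hat p=n/N$ and $n_*=\min(n,m)\ge2$. Let $H=I-\mathbf 1\mathbf 1^\top/N$, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^N$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. The abbreviation w.h.p. means with probability tending to one. The following two conditions hold throughout.

**B1. Sampling.** The two samples are independent and each is i.i.d. We list the pooled sample in uniformly random order as $\mathbf z=(z_1,\dots,z_N)$. We set $\xi_j=1$ if $z_j$ belongs to the first sample and $\xi_j=0$ otherwise.

**B2. Bounded Kernel.** The kernel $k$ is measurable and positive semi-definite, has a separable RKHS, and satisfies $k(z,z)\le\bar k$. It may depend on $\mathbf z$ but not on $\xi$.

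Under $H_0$, the vector $\xi$ is independent of $\mathbf z$ and uniform among binary vectors with $n$ ones. We write $\mathbb P_{\mathbf z}$ for probability given $\mathbf z$.

### 2.1 Truncated Statistics and Their Bootstrap

Let $K=(k(z_j,z_l)/N)$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ and orthonormal eigenvectors $u_i$. Ties are resolved by any measurable rule that uses only $\mathbf z$. Put $K^{(d)}=N\sum_{i\le d}\hat\lambda_iu_iu_i^\top$. With $\mathcal X=\{j:\xi_j=1\}$ and $\mathcal Y$ its complement, the statistic is

$$
\tilde D_N^d=\frac{N}{n(n-1)}\sum_{j\ne l\in\mathcal X}K^{(d)}_{jl}+\frac{N}{m(m-1)}\sum_{j\ne l\in\mathcal Y}K^{(d)}_{jl}-\frac{2N}{nm}\sum_{j\in\mathcal X,\,l\in\mathcal Y}K^{(d)}_{jl}.\tag{2}
$$

Define

$$
a_i=\hat\lambda_i^{1/2}Hu_i,\qquad A_d=\sum_{i\le d}a_ia_i^\top,\qquad \hat\Gamma_d=\frac{N}{(N-1)\hat p(1-\hat p)}\,(a_i^\top a_{i'})_{i,i'\le d}.
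$$

This is the bootstrap covariance of Cui, Li and Song. A single draw $W\sim\mathcal N(0,\hat\Gamma_N)$ gives replicates $D^{*d}=\sum_{i\le d}W_i^2-\operatorname{tr}\hat\Gamma_d$ at all levels. The bootstrap test rejects when $\tilde D_N^d$ exceeds the conditional $(1-\alpha)$-quantile of $D^{*d}$.

For a set $\mathcal D$ of consecutive integers in $\{1,\dots,N\}$, the joint calibration error is

$$
\Delta_N(\mathcal D)=\sup_{t\in\mathbb R^{\mathcal D}}\Big|\mathbb P_{\mathbf z}(\tilde D_N^d\le t_d\ \forall d\in\mathcal D)-\mathbb P_{\mathbf z}(D^{*d}\le t_d\ \forall d\in\mathcal D)\Big|.
$$

Let $T_d$ and $T_d^*$ be $\tilde D_N^d$ and $D^{*d}$ multiplied by $(N-1)\hat p(1-\hat p)/N$. Jointly in $d$, we may take $T_d^*=g^\top A_dg-\operatorname{tr}A_d$ with $g\sim\mathcal N(0,I_N)$.

### 2.2 A High-Dimensional Model

The next two conditions are used only where stated.

**B3. Data.** The law $P=P_N$ is on $\mathbb R^q$, where $q=q_N\to\infty$. Its covariance $\Omega$ is scaled so that $\operatorname{tr}\Omega=q$. There are constants $r>2$ and $C_0$ such that a centered observation $z$ satisfies, for every $q\times q$ matrix $B$,

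$$
C_0^{-1}I\preceq\Omega\preceq C_0I,\qquad \|z^\top Bz-\operatorname{tr}(B\Omega)\|_{L^r}\le C_0\|B\|_F,\qquad \operatorname{Var}\|z\|^2\ge q/C_0.
$$

**B4. Radial Kernel.** We have $k(x,y)=f(\hat\theta\|x-y\|^2/q)$. The fixed function $f\in C^3[0,\infty)$ satisfies $f>0$ and $f'<0$, and $f'$ and $f''$ are bounded. The parameter $\hat\theta=\hat\theta(\mathbf z)$ lies w.h.p. in a fixed compact interval $\Theta\subset(0,\infty)$.

Constants $c,C>0$ are absolute, except that under B3–B4 they may depend on $r,C_0,f,\Theta$.

**Remark 1.** For $\Omega$ as above, B3 holds if $z=\Omega^{1/2}X$, where $X$ has i.i.d. standardized entries from a fixed law with $\mathbb E|X_1|^{2r}<\infty$ and $\mathbb EX_1^4>1$. The quadratic-form bound is Lemma B.26 of Bai and Silverstein (2010). After rescaling, this covers all four null designs of Cui, Li and Song: normal, $t_5$, $\chi^2_3$ and Poisson. Condition B4 covers Gaussian and inverse multiquadric kernels scaled by the median squared distance, for which $\hat\theta\to1/2$ in probability.

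## 3 Directional Components without a Spectral Gap

Set $s_d=\|A_d\|_F$ and

$$
\kappa_d=\frac{\sum_j(A_d)_{jj}^2}{s_d^2},\qquad \omega_d=\frac{\max_j(A_d)_{jj}}{s_d},\qquad \Lambda_d=\max_j\sum_{i\le d}u_{ij}^2.
$$

Thus $\kappa_d$ is the share of the bootstrap variance that comes from the diagonal, and $\Lambda_d$ is the largest leverage of the leading eigenspace. If $A_d=0$, then $T_d=T_d^*=0$, and we set $\kappa_d=\omega_d=0$.

### 3.1 Analysis for an Arbitrary Sample

**Lemma 1.** *The following hold for every pooled sample.*

1. *We have $s_d^2\ge\sum_{i=2}^d\hat\lambda_i^2$ and $\operatorname{tr}A_d\ge\sum_{i=2}^d\hat\lambda_i$. If $d\le d'<2d$, then $s_d\le s_{d'}\le2s_d$. Moreover, $\omega_d\le\min\{\kappa_d^{1/2},4\bar k/(Ns_d)\}$.*
2. *If $b=HK\mathbf 1\ne0$, then $A_1\ne0$ and*
$$\kappa_1\le\omega_1\le\Big(\frac{\|b\|_\infty}{\|b\|}+\frac{2\bar k}{\sqrt N\hat\lambda_1}\Big)^2.$$
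3. *If $\hat\lambda_2>0$, then for every $d$,*
$$\kappa_d\le2\kappa_1+8\min\Big\{\Lambda_d,\ \frac{\bar k^2}{N\sum_{i\ge2}\hat\lambda_i^2}\Big\}.$$

The first direction needs its own bound because $u_1$ can be nearly constant. Centering then removes almost all of it.

### 3.2 Analysis when the Dimension Grows

The second term in the minimum is enough when $q=o(N)$. For larger $q$ we control the leverages.

**Lemma 2.** *Assume $H_0$ and B3–B4. There are $\delta,c_1>0$ such that, if $q\ge N^{1-\delta}$, then w.h.p.*
$$\Lambda_d\le d/N+N^{-\delta}\qquad\text{for all }d\le c_1\min(q,N).$$

The average leverage is exactly $d/N$, so the leading term cannot be improved.

**Proposition 1.** *Assume $H_0$ and B3–B4. Then w.h.p. $A_1\ne0$ and, for all $d\le N$,*
$$\kappa_d\le C\min(d,q)/N+N^{-c},\qquad \omega_d\le N^{-c}.$$
*If $d=d_N$ satisfies $\min(d,q)\ge\epsilon N$ for a fixed $\epsilon>0$, then $\kappa_d\ge c\epsilon^3$ w.h.p., and $\|A_d\|_{\rm op}/s_d\xrightarrow{p}0$.*

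## 4 Null Distribution, Power, and Selection of $d$

### 4.1 Joint Distribution under the Null

The *blocks* of $\mathcal D$ are the nonempty sets $\mathcal B=\mathcal D\cap[2^i,2^{i+1})$, $i\ge0$. Write $\kappa_{\mathcal B}=\max_{d\in\mathcal B}\kappa_d$.

**Theorem 1.** *Let $\ell=1+\log|\mathcal D|$ and $\omega=\max_{d\in\mathcal D}\omega_d$. Under $H_0$, for every pooled sample,*

$$
\Delta_N(\mathcal D)\le C\sum_{\mathcal B}\kappa_{\mathcal B}^{1/5}+C\ell^2\Big(\frac{N\omega}{n_*}\Big)^{1/14},
\qquad
\Delta_N(\{d\})\ge\frac{\kappa_d^2}{120}-Cn_*^{-1/4}.
$$

Since $\omega_d\le\kappa_d^{1/2}$, this gives a criterion that can be checked from the data. If $\hat p\to p\in(0,1)$, then along any sequence of kernels, distributions and levels, $\Delta_N(\{d\})\to0$ if and only if $\kappa_d\to0$.

For fixed $k$ and $P$, let $\mathcal T=\mathbb E[k(z,\cdot)\otimes k(z,\cdot)]$, with eigenvalues $\lambda_i$. Put $\mu=\mu_P$ and $\Sigma=\mathcal T-\mu\otimes\mu$. If $\Sigma=0$, all the statistics vanish.

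**Theorem 2.** *Let $k$ and $P=Q$ be fixed, with $\Sigma\ne0$, and let $n_*\to\infty$. Then $A_1\ne0$ w.h.p., and*

$$
\Delta_N(\{1,\dots,N\})\xrightarrow{p}0,\qquad \max_{d\le N}\Delta_N(\{d\})=O_p(n_*^{-1/14}).
$$

*Furthermore, $\hat p(1-\hat p)\tilde D_N^d\xrightarrow{d}\sum_i\sigma_i(\chi_{1,i}^2-1)$ in each of the following cases.*

1. *The level $d$ is fixed, $\lambda_d>0$, and either $\lambda_d>\lambda_{d+1}$ or every eigenfunction for $\lambda_d$ has mean zero. The weights are those in (1).*
2. *The level $d=d_N\le N$ diverges at any rate. The weights are the eigenvalues of $\Sigma$.*

**Remark 2.** At a general tie, deterministic weights cannot be used. Let $P$ be uniform on $\{-1,0,1\}$ and $k(x,y)=1+\frac32xy$, so that $\mathcal T=I_2$. The empirical operator satisfies
$$\sqrt N(\hat{\mathcal T}-I_2)\xrightarrow{d}\begin{pmatrix}0&g_1\\g_1&g_2/\sqrt2\end{pmatrix}$$
with independent standard normal $g_1,g_2$. The weight at $d=1$ converges in law to the squared second coordinate of this matrix's top eigenvector, which is random. The bootstrap is still valid by Theorem 2.

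We now state the main result. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume $H_0$, B3–B4 and $\hat p\to p\in(0,1)$. Fix $\alpha\in(0,1/2)$, and let $d=d_N\le N$ be any sequence. The following are equivalent.*

1. *$\min(d,q)/N\to0$.*
2. *$\Delta_N(\{1,\dots,d\})\xrightarrow{p}0$.*
3. *$\Delta_N(\{d\})\xrightarrow{p}0$.*
4. *The size of the bootstrap test based on $\tilde D_N^d$ tends to $\alpha$.*

*If $\liminf\min(d,q)/N>0$, then $\kappa_d$ is w.h.p. bounded away from zero, and*

$$
\mathbb P_{\mathbf z}(\text{reject})=1-\Phi\Big(\frac{\Phi^{-1}(1-\alpha)}{\sqrt{1-\kappa_d}}\Big)+o_p(1).\tag{3}
$$

**Remark 3.** At $d=N$ the procedure is the spectral test of Gretton et al. (2009), up to the factor $N/(N-1)$. It has the correct limiting size exactly when $q=o(N)$. Any truncation with $d=o(N)$ gives the correct size however fast $q$ grows.

### 4.2 Power under Local Scale Alternatives

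The analysis of the first direction also gives its local power in high dimension.

**Proposition 2.** *Let $Q=\mathcal N(0,I_q)$ and $P=\mathcal N(0,(1+\tau_N)I_q)$, where $\tau_N=h\sqrt{2N/(nmq)}$ and $h$ is fixed. Suppose that $q\to\infty$, $\hat p\to p\in(0,1)$, and B4 holds when $h=0$. The power of the bootstrap test with $d=1$ converges to*
$$\mathbb P\{|\mathcal N(h,1)|>\Phi^{-1}(1-\alpha/2)\}.$$

This is also the limiting power of the two-sided $F$ test, which is uniformly most powerful unbiased in the centered Gaussian scale model. The proof shows that the first direction is asymptotically the vector of centered kernel row sums. Song and Chen (2024) had proposed a statistic based on these row sums to detect scale differences.

### 4.3 Selection of $d$ without Sample Splitting

Cui, Li and Song maximize $\tilde D^d/\{\operatorname{tr}\hat\Gamma_d^2\}^{1/2}$ over a fixed finite range on an independent training sample. The joint approximation lets us maximize on the test sample itself. Omitting levels with $\hat\Gamma_d=0$, put

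$$
\mathcal M=\max_{d\le\bar d}\frac{\tilde D_N^d}{\{\operatorname{tr}\hat\Gamma_d^2\}^{1/2}},\qquad
\mathcal M^*=\max_{d\le\bar d}\frac{D^{*d}}{\{\operatorname{tr}\hat\Gamma_d^2\}^{1/2}}.
$$

**Corollary 1.** *Reject when $\mathcal M$ exceeds the conditional $(1-\alpha)$-quantile of $\mathcal M^*$. The size tends to $\alpha$ for every $\bar d\le N$ in the setting of Theorem 2, and whenever $\min(\bar d,q)=o(N)$ in the setting of Theorem 3. If $k$ is fixed, $\bar d=N$ and $\hat p\to p\in(0,1)$, the test is consistent against every fixed alternative with $\mu_P\ne\mu_Q$.*

## 5 Conclusion

The weighted chi-squared calibration of the truncated MMD does not require consistent estimation of eigenfunctions. For a fixed distribution it is valid at all truncation levels simultaneously. In the high-dimensional model its exact range is $\min(d,q)=o(N)$. We do not claim that the exponents in Theorem 1 are optimal, and the exact range for ill-conditioned covariances remains open.

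## Appendix A. Main Proofs

Lemmas 3–5 and the two quoted inequalities (F1) and (F2) are in Appendix B.

### A.1 Proof of Lemma 1

**Proof of (1).** The matrix $A_d$ is the compression of $K^{(d)}/N$ to $\mathbf 1^\perp$. By interlacing, its $i$th eigenvalue is at least $\hat\lambda_{i+1}$ for $i<d$. This gives the first two bounds. The matrices $A_d$ increase in the positive semi-definite order, so $s_d$ increases. For $d\le d'<2d$,
$$\|A_{d'}-A_d\|_F^2\le(d-1)\hat\lambda_d^2\le s_d^2.$$
Finally, $(A_d)_{jj}\le(HKH)_{jj}\le4\bar k/N$, and $\omega_d^2\le\kappa_d$ by definition.

**Proof of (2).** Write $u_1=t\mathbf 1+w$ with $w=Hu_1$. Centering the eigenvalue equation gives

$$
\hat\lambda_1w=tb+HKHw.\tag{4}
$$

If $w=0$, then $t\ne0$ and $b=0$. Hence $w\ne0$. Since $0\preceq HKH\preceq\hat\lambda_1I$, equation (4) yields $|t|\,\|b\|\le\hat\lambda_1\|w\|$. Also $\|HKw\|_\infty\le2\bar k\|w\|/\sqrt N$. Taking sup norms in (4) therefore gives the bound on $\omega_1=\|w\|_\infty^2/\|w\|^2$. Clearly $\kappa_1=\sum_jw_j^4/\|w\|^4\le\omega_1$.

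**Proof of (3).** Let $d\ge2$ and $J=A_d-A_1$. By part (1),
$$\kappa_d\le2\kappa_1+2\sum_jJ_{jj}^2\Big/\sum_{i=2}^d\hat\lambda_i^2.$$
Since $\Lambda_d\ge1/N$, we have $\sum_{i\le d}(Hu_i)_j^2\le(\Lambda_d^{1/2}+N^{-1/2})^2\le4\Lambda_d$. By Cauchy–Schwarz, $J_{jj}^2\le4\Lambda_d\sum_{i=2}^d\hat\lambda_i^2(Hu_i)_j^2$. Summing over $j$ proves the first bound.

For the second, $\sum_jJ_{jj}^2\le(4\bar k/N)\sum_{i=2}^d\hat\lambda_i$. The ratio $\sum_{i=2}^d\hat\lambda_i/\sum_{i=2}^d\hat\lambda_i^2$ is nondecreasing in $d$, because the eigenvalues decrease. At $d=N$ its numerator is at most $\bar k$. ∎

### A.2 Proof of Lemma 2

We first fix notation for this proof and the next. We may assume that the data are centered, that $r\le4$, and that $\hat\theta\in\Theta$. Let $Z$ have rows $z_j^\top$, and put
$$S=ZZ^\top/q,\qquad\psi_j=S_{jj}-1,\qquad f_\theta(t)=f(\theta t),\qquad\gamma=\tfrac12-\tfrac1r.$$
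Then $\|z_j-z_l\|^2/q=2+x_{jl}$, where $x_{jl}=\psi_j+\psi_l-2S_{jl}$. Apply B3 with $B=I$, and conditionally on $z_l$ with $B=z_lz_l^\top$. Together with a direct variance calculation, this gives

$$
\|\psi_j\|_{L^r}+\|S_{jl}\|_{L^{2r}}\le Cq^{-1/2}\quad(j\ne l),\qquad \mathbb E\|S^\circ\mathbf 1\|^2\le CN^2/q.\tag{5}
$$

Now let $L=N^\delta$, $\varrho=\sqrt{q/N}\ge L^{-1/2}$ and $\eta=L^{-4}$. We consider spectral parameters $\zeta=x+\mathrm i\eta$ with $|x|\le2L$, and a deterministic grid of mesh $L^{-50}$ in $(\theta,x)$.

Call a family of variables *negligible* if its maximum over $j$ and the grid is $O_p(L^CN^{-\gamma/2})$, with $C$ independent of $\delta$. Only finitely many such families occur below. We choose $\delta$ so small that all of them are $o_p(L^{-30})$.

**Step 1: quadratic forms.** Let $M_0=\varrho(S-I)$, $v_j=M_0^\circ\mathbf e_j$ and $V=Z\Omega Z^\top/q$. Then $C_0^{-1}S\preceq V\preceq C_0S$. By (5) and Minkowski's inequality, $\|S\|_F$ and $\|V\|_F$ have $L^r$ norm at most $C\sqrt{NL}$.

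Let $B$ be a complex $N\times N$ matrix that depends only on $(z_l)_{l\ne j}$, vanishes in row and column $j$, and satisfies $\|B\|_{\rm op}\le L^8$. Then $v_j^\top Bv_j=z_j^\top Z^\top BZz_j/(Nq)$. The matrix $Z^\top BZ$ does not involve $z_j$, and its Frobenius norm is at most $qL^8\|S\|_F$. By B3, $v_j^\top Bv_j-\operatorname{tr}(BV)/N$ has $L^r$ norm at most $CL^9N^{-1/2}$. If we take one such matrix for each $j$ and each grid point, it follows that

$$
\max\big|v_j^\top Bv_j-\operatorname{tr}(BV)/N\big|=O_p(L^CN^{-\gamma}).\tag{6}
$$

Taking $B=I-\mathbf e_j\mathbf e_j^\top$ and using (5) for the diagonal shows that w.h.p.

$$
\max_j\|v_j\|\le C,\qquad\|M_0\|_F^2\le CN,\qquad\|S\|_F^2\le CN(1+N/q).\tag{7}
$$

**Step 2: linearization.** Put $y_j=f_\theta(2+\psi_j)/f_\theta(2)^{1/2}$. For the Gram matrix $K_\theta$ with parameter $\theta$, define $E_\theta$ by

$$
NK_\theta=\{f(0)-f_\theta(2)\}I+yy^\top+2|f_\theta'(2)|\varrho^{-1}(M_0+E_\theta).\tag{8}
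$$

For $j\ne l$, the entry $(E_\theta)_{jl}$ equals $\varrho\Psi_\theta(\psi_j,\psi_l,S_{jl})$, where
$$2|f_\theta'(2)|\,\Psi_\theta(a,a',s)=f_\theta(2+a+a'-2s)-\frac{f_\theta(2+a)f_\theta(2+a')}{f_\theta(2)}+2f'_\theta(2)s.$$
We have $\Psi_\theta(a,0,0)=\Psi_\theta(0,a',0)=0$ and $\partial_s\Psi_\theta(0,0,0)=0$. The same identities hold for $\partial_\theta\Psi_\theta$.

By (5), $\beta=\max_{j\ne l}(|\psi_j|\vee|S_{jl}|)=O_p(N^{1/r}q^{-1/2})$. Thus $\beta$ and $\varrho\beta$ are negligible. On $\{\beta\le1/4\}$, Taylor's theorem bounds the entries of both $E_\theta$ and $\partial_\theta E_\theta$, uniformly in $\theta$, by
$$C\varrho\{|\psi_j\psi_l|+|S_{jl}|(|\psi_j|+|\psi_l|+|S_{jl}|)\}\quad(j\ne l),\qquad C\varrho|\psi_j|\quad(j=l).$$
Conditioning on $z_j$ gives $\mathbb E[S_{jl}^2\psi_j^2;|\psi_j|\le1]\le Cq^{-2}$. With (5), the squares of these bounds sum to $O_p(1+N/q)=O_p(L)$. Hence w.h.p.
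$$\sup_\theta(\|E_\theta\|_F+\|\partial_\theta E_\theta\|_F)\le L.$$
Moreover, $\|E_\theta\mathbf e_j\|\le C\beta(\varrho+\varrho\|\psi\|+\|v_j\|)$, which is negligible because $\varrho\|\psi\|=O_p(1)$.

**Step 3: resolvents.** Let $M$ be either $M_0$ or $M_0+E_\theta$. Put
$$G=(M-\zeta)^{-1},\qquad G_0=(M_0-\zeta)^{-1},\qquad\varsigma=\operatorname{tr}(G_0V)/N,\qquad\mathbf e_0=\mathbf 1/\sqrt N.$$
Note that $\operatorname{Im}\varsigma\ge0$. Let $G^{(j)}$ be the resolvent of $M$ with row and column $j$ removed, padded with zeros. At a grid point it does not involve $z_j$. With $c_j=M\mathbf e_j$, the Schur complement formulas are
$$G_{jj}=\frac1{M_{jj}-\zeta-c_j^\top G^{(j)}c_j},\qquad(G\mathbf e_0)_j=G_{jj}\big(N^{-1/2}-c_j^\top G^{(j)}\mathbf e_0\big).$$

By Step 2, $M_{jj}$ is negligible, and replacing $c_j$ by $v_j$ causes negligible errors. The matrix $G-G^{(j)}$ has rank one, so $\|G^{(j)}-G_0\|_F\le2\eta^{-1}+L\eta^{-2}$. Therefore $\operatorname{tr}\{(G^{(j)}-G_0)V\}/N$ is negligible. By (6), the denominator of $G_{jj}$ differs negligibly from $-\zeta-\varsigma$. Both numbers have imaginary part at most $-\eta$, so $G_{jj}+1/(\zeta+\varsigma)$ is negligible.

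Next apply (6) to $B=(G^{(j)}\mathbf e_0)(G^{(j)}\mathbf e_0)^*$, for which $\|B\|_F\le L^8$. This gives $|v_j^\top G^{(j)}\mathbf e_0|^2=O_p(L^CN^{-\gamma})$ uniformly. Hence $(G\mathbf e_0)_j$ is negligible.

The functions $G$ and $1/(\zeta+\varsigma)$ are w.h.p. Lipschitz in $(\theta,x)$ with constant $CL^{16}$. So w.h.p., for all $j$, all $\theta\in\Theta$ and all $|x|\le2L$,

$$
|G_{jj}+1/(\zeta+\varsigma)|\le L^{-20},\qquad|(G\mathbf e_0)_j|\le L^{-20}.\tag{9}
$$

We may now set $\theta=\hat\theta$. All remaining statements hold w.h.p.

**Step 4: the rank-one term.** Let $M=M_0+E_{\hat\theta}$ and $\hat y=y/\|y\|$. By (8), $K$ is an increasing affine function of $\tilde M=M+\tau\hat y\hat y^\top$ for some $\tau>0$.

By (5), $\|M_0\mathbf e_0\|=O_p(1)$, so $\|(M-\zeta)\mathbf e_0\|\le5L$. The identity $\mathbf e_0^\top(M-\zeta)G\mathbf e_0=1$ then gives $\|G\mathbf e_0\|\ge1/(5L)$. Since $\|\hat y-\mathbf e_0\|\le C\beta$, we obtain $\|G\hat y\|\ge1/(6L)$ and $|(G\hat y)_j|\le2L^{-20}$. For $\tilde G=(\tilde M-\zeta)^{-1}$, the Sherman–Morrison formula gives
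$$|\tilde G_{jj}-G_{jj}|=\frac{|(G\hat y)_j|^2}{|\tau^{-1}+\hat y^\top G\hat y|}\le\frac{|(G\hat y)_j|^2}{\eta\|G\hat y\|^2}\le L^{-20}.$$
Let $\mathfrak m=\operatorname{tr}G_0/N$. Using (9) for both choices of $M$,

$$
|\tilde G_{jj}-\mathfrak m|\le3L^{-20},\qquad|\mathfrak m+1/(\zeta+\varsigma)|\le L^{-20}.\tag{10}
$$

**Step 5: spectral measures.** Let $\nu$ be the empirical spectral distribution of $M_0$. Let $\nu_j$ put mass $u_{ij}^2$ at the $i$th eigenvalue of $\tilde M$. Their convolutions with the Cauchy law of scale $\eta$ have densities $\operatorname{Im}\mathfrak m/\pi$ and $\operatorname{Im}\tilde G_{jj}/\pi$.

By (7), $\nu\{|x|>L\}\le CL^{-2}$. With (10), the two convolutions are therefore within $CL^{-2}$ in total variation. The Cauchy law puts mass at most $L^{-2}$ outside $[-L^{-2},L^{-2}]$. Hence, for all $t$ and $j$,

$$
\nu_j[t,\infty)\le\nu[t-2L^{-2},\infty)+CL^{-2},\qquad
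\nu(t+2L^{-2},\infty)\le\nu_j(t,\infty)+CL^{-2}.\tag{11}
$$

We need two properties of $\nu$. First, let $\mathcal I=[x-\eta,x+\eta]\subset[-\varrho/2,\infty)$ with $|x|\le2L$. Since $V\succeq C_0^{-1}(I+M_0/\varrho)\succeq0$,
$$\operatorname{Im}\mathfrak m\ge\frac{\nu(\mathcal I)}{2\eta},\qquad\operatorname{Im}\varsigma\ge\frac{\nu(\mathcal I)}{4C_0\eta}.$$
But (10) gives $\operatorname{Im}\mathfrak m\le1+1/\operatorname{Im}\varsigma$. Thus $\nu(\mathcal I)\le C\eta$. By covering and the tail bound for $\nu$, every interval of length $4L^{-2}$ in $[-\varrho/3,\infty)$ has $\nu$-measure at most $CL^{-2}$.

Second, under $\nu$ the nonnegative variable $1+x/\varrho$ has mean $\operatorname{tr}S/N\ge7/8$ and second moment at most $C(1+N/q)$. The Paley–Zygmund inequality gives, for some $c_1>0$,
$$\nu[-\varrho/4,\infty)\ge2c_1\min(q,N)/N.$$

Let $d\le c_1\min(q,N)$, and let $t_*$ be the $d$th largest eigenvalue of $\tilde M$. Average the second inequality in (11) over $j$. Since $\min(q,N)/N\ge1/L$,
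$$\nu(t_*+2L^{-2},\infty)\le d/N+CL^{-2}<2c_1\min(q,N)/N.$$
Hence $t_*+2L^{-2}\ge-\varrho/4$. As $\varrho\ge L^{-1/2}$, the first property applies to $[t_*-2L^{-2},t_*+2L^{-2}]$. The first inequality in (11) now gives
$$\sum_{i\le d}u_{ij}^2\le\nu_j[t_*,\infty)\le d/N+CL^{-2}\le d/N+N^{-\delta}.\qquad∎$$

### A.3 Proof of Proposition 1

Write $\theta=\hat\theta$. A first-order expansion gives

$$
NK=f_\theta(2)\mathbf 1\mathbf 1^\top+f_\theta'(2)(\psi\mathbf 1^\top+\mathbf 1\psi^\top-2S)+c_\theta I+R,\tag{12}
$$

where $c_\theta=f(0)-f_\theta(2)+2f_\theta'(2)$. The matrix $R$ has zero diagonal, and $|R_{jl}|\le C\min(x_{jl}^2,|x_{jl}|)\le C|x_{jl}|^{r/2}$. By (5),
$$\|R\|_F=o_p(N/\sqrt q),\qquad\|S\|_F+\|\psi\mathbf 1^\top\|_F=o_p(N).$$
Thus $\hat\lambda_1=f_\theta(2)+o_p(1)$ and $\|HKH\|_F=o_p(1)$. Since $\operatorname{tr}K=f(0)$, we have $\sum_{i\ge2}\hat\lambda_i\ge c$ w.h.p. The eigenvalues decrease, so Lemma 1(1) and Cauchy–Schwarz give

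$$
\operatorname{tr}A_d\ge c(d-1)/N,\qquad s_d^2\ge\sum_{i=2}^d\hat\lambda_i^2\ge c(d-1)/N^2.\tag{13}
$$

**The first direction.** By (5) and (12),

$$
\|b-f_\theta'(2)H\psi\|=o_p(\sqrt{N/q}).\tag{14}
$$

The variables $q\psi_j^2$ are bounded in $L^{r/2}$ and have mean at least $1/C_0$. By the law of large numbers for uniformly integrable arrays, $\|H\psi\|^2\ge cN/q$ w.h.p. Also
$$\|b\|_\infty\le C\max_jN^{-1}\sum_{l\ne j}|x_{jl}|=O_p(N^{1/r}q^{-1/2}).$$
Lemma 1(2) gives $A_1\ne0$ w.h.p. and $\kappa_1=O_p(N^{-2\gamma})$.

**Upper bounds.** The matrix $S$ has rank at most $q$. Its Frobenius distance from the matrices of rank at most three is therefore at least
$$(\operatorname{tr}S-3\|S\|_F)/\sqrt q=(1-o_p(1))N/\sqrt q.$$
The terms of (12) that contain $\mathbf 1$ have total rank at most two. Since $K-\hat\lambda_1u_1u_1^\top$ is a rank-one perturbation of $K$, it follows that w.h.p.
$$N\Big(\sum_{i\ge2}\hat\lambda_i^2\Big)^{1/2}\ge cN/\sqrt q-C\sqrt N.$$
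Use this bound when $q/N$ is below a small constant, and use (13) otherwise. In both cases $\sum_{i\ge2}\hat\lambda_i^2\ge c/\min(q,N)$. By Lemma 1(3),
$$\kappa_d\le2\kappa_1+C\min(q,N)/N\qquad\text{for all }d.$$
This proves the bound on $\kappa_d$ if $q<N^{1-\delta}$ or $d>c_1\min(q,N)$. In the remaining case, use Lemma 1(3) with Lemma 2. For $\omega_d$, use $\omega_d\le\kappa_d^{1/2}$ when $d\le\sqrt N$. For larger $d$, Lemma 1(1) and (13) give $\omega_d\le C/\sqrt{d-1}$.

**The case $\min(d,q)\ge\epsilon N$.** By (7) and (12), $s_d^2\le\|HKH\|_F^2\le C/(\epsilon N)$ w.h.p. Hence, by (13),
$$\kappa_d\ge(\operatorname{tr}A_d)^2/(Ns_d^2)\ge c\epsilon^3.$$

For $j\ne l$, and given $z_j,z_l$, the $(j,l)$ entry of $(S^\circ)^2$ is a sum of $N-2$ i.i.d. terms with mean $z_j^\top\Omega z_l/q^2$. Its second moment is at most $C(N^2/q^3+N/q^2)=O(1/N)$. The diagonal entries have second moment $O(1)$. Thus $\mathbb E\operatorname{tr}(S^\circ)^4=O(N)$, and $\|S\|_{\rm op}=O_p(N^{1/4})$. Now (12) gives $\|A_d\|_{\rm op}\le\|HKH\|_{\rm op}=o_p(N^{-1/2})$, while $s_d^2\ge c\epsilon/N$ by (13). ∎

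### A.4 Proof of Theorem 1

We condition on $\mathbf z$ and discard the initial levels with $A_d=0$. Let $\vartheta=N\omega/n_*$. Since $s_d\le\operatorname{tr}A_d$, we have $\omega\ge1/N$, and so $\vartheta\ge1/n_*$. For the upper bound we may assume $\vartheta\le1$. Fix $\epsilon\in(0,1]$.

**Step 1: independent labels.** Let $\varepsilon'$ be as in Lemma 3. Lemmas 3 and 4 give

$$
\mathbb E\max_{d\in\mathcal D}(T_d-\varepsilon'^\top A_d^\circ\varepsilon')^2/s_d^2\le C\ell^3n_*^{-1/2}.\tag{15}
$$

**Step 2: Gaussian replacement.** Fix a smooth function $\phi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\Xi(y)=\phi\Big(\ell^{-1}\log\sum_{d\in\mathcal D}e^{\ell y_d/\epsilon}\Big).$$
Then $1\{\max y_d\le0\}\le\Xi(y)\le1\{\max y_d\le2\epsilon\}$. The third derivative of $\Xi$ in a direction $v$ is at most $C\ell^2\epsilon^{-3}\|v\|_\infty^3$ in absolute value.

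Evaluate $\Xi$ at $y_d=(x^\top A_d^\circ x-t_d)/s_d$, and change $x$ from $\varepsilon'$ to $g$ one coordinate at a time. All coordinates are independent and standardized, with third absolute moment at most $\Upsilon=2\sqrt{N/n_*}$. Each $y_d$ is affine in $x_j$, so the Taylor terms of order at most two cancel. The total change in expectation is at most
$$C\ell^2\epsilon^{-3}\Upsilon\sum_j\mathbb EX_j^3,\qquad X_j=\max_{d\in\mathcal D}\Big|\sum_{l\ne j}(A_d)_{jl}x_l\Big|\Big/s_d,$$
where $x$ is the hybrid vector at step $j$.

Let $U_{jl}=\max_d|(A_d)_{jl}|/s_d$. Positive semi-definiteness and Lemma 4 give
$$U_{jl}\le\omega,\qquad\sum_lU_{jl}^2\le C\ell^3\omega,\qquad\sum_{j,l}U_{jl}^2\le C\ell^3.$$
For independent nonnegative $Y_l$, subadditivity of the square root and Jensen's inequality give $\mathbb E(\sum Y_l)^{3/2}\le\sum\mathbb EY_l^{3/2}+(\sum\mathbb EY_l)^{3/2}$. By symmetrization and the maximal inequality for Rademacher sums,
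$$\mathbb EX_j^3\le C\ell^{3/2}\,\mathbb E\Big(\sum_lU_{jl}^2x_l^2\Big)^{3/2}\le C\ell^{3/2}\{\Upsilon\omega+(\ell^3\omega)^{1/2}\}\sum_lU_{jl}^2.$$
The replacement error is thus at most $C\ell^8\epsilon^{-3}\vartheta^{1/2}$. With (15) and Chebyshev's inequality, for every $t$,

$$
\mathbb P_{\mathbf z}(T_d\le t_d\ \forall d)\le\mathbb P_{\mathbf z}(g^\top A_d^\circ g\le t_d+3\epsilon s_d\ \forall d)+C\ell^8\epsilon^{-3}\vartheta^{1/2}.\tag{16}
$$

The same inequality holds with $T_d$ and $g^\top A_d^\circ g$ interchanged.

**Step 3: the diagonal.** Put
$$Y_d=T_d^*-g^\top A_d^\circ g=\sum_j(A_d)_{jj}(g_j^2-1),\qquad \upsilon_d=\sum_j(A_d)_{jj}^2,$$
with $Y_0=\upsilon_0=0$. The diagonal entries are nonnegative and increase with $d$. Hence, for $d<d'$,
$$\mathbb E(Y_{d'}-Y_d)^4\le C\Big\{\sum_j(A_{d'}-A_d)_{jj}^2\Big\}^2\le C(\upsilon_{d'}-\upsilon_d)^2.$$
Let $s_{\mathcal B}=\min_{d\in\mathcal B}s_d$. By Lemma 1(1), $s_d\le2s_{\mathcal B}$ and $\upsilon_d\le4\kappa_{\mathcal B}s_{\mathcal B}^2$ on $\mathcal B$. By (F1),

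$$
\mathbb P_{\mathbf z}\Big(\max_{d\in\mathcal B}|Y_d|>\kappa_{\mathcal B}^{2/5}s_{\mathcal B}\Big)\le C\kappa_{\mathcal B}^{2/5}.\tag{17}
$$

**Step 4: removing the shifts.** Inequalities (16) and (17) compare the distribution functions of $(T_d)$ and $(T_d^*)$ in both directions. They shift the thresholds in block $\mathcal B$ by at most $(6\epsilon+\kappa_{\mathcal B}^{2/5})s_{\mathcal B}$. Apply Lemma 5 to each of the at most $C\ell$ blocks. This gives
$$\Delta_N(\mathcal D)\le C\sum_{\mathcal B}\kappa_{\mathcal B}^{1/5}+C\ell\sqrt\epsilon+C\ell^8\epsilon^{-3}\vartheta^{1/2}.$$
Take $\epsilon=\ell^2\vartheta^{1/7}$. If this exceeds one, the asserted bound is trivial.

**Step 5: the lower bound.** Rescale so that $s_d=1$. Then
$$\mathbb E(T_d^*)^2=2,\qquad\mathbb E(T_d^*)^4\le60,\qquad\mathbb E(\varepsilon'^\top A_d^\circ\varepsilon')^2=2(1-\kappa_d).$$
Let $F(x)=\min(x^2,a^2)$ with $a^2=60/\kappa_d$. Since $F(x)\ge x^2-x^4/a^2$, we have $\mathbb EF(T_d^*)\ge2-\kappa_d$. Since $F$ is $2a$-Lipschitz, Lemma 3 gives $\mathbb EF(T_d)\le2(1-\kappa_d)+Can_*^{-1/4}$. The total variation of $F$ is $2a^2$, so
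$$2a^2\Delta_N(\{d\})\ge\kappa_d-Can_*^{-1/4}.$$
Divide by $2a^2$. ∎

### A.5 Proof of Theorem 2

Let $\hat\mu$, $\hat{\mathcal T}$ and $\hat\Sigma=\hat{\mathcal T}-\hat\mu\otimes\hat\mu$ be the pooled empirical versions of $\mu,\mathcal T,\Sigma$. They are consistent by the law of large numbers, the operators in Hilbert–Schmidt norm. In particular $\hat\lambda_i\to\lambda_i$ and $\sum_{i>d}\hat\lambda_i\to\sum_{i>d}\lambda_i$ in probability for fixed $i$ and $d$.

Set $h_N=\hat\mu$ if $\langle\Sigma\mu,\mu\rangle>0$. Otherwise the function $\mu$ is $P$-a.s. constant, and we set $h_N=\sqrt N(\hat\mu-\mu)$. In both cases $b$ is a positive multiple of $H(h_N(z_j))_j$. Therefore
$$N\|b\|_\infty^2/\|b\|^2\le4\bar k\|h_N\|^2/\langle\hat\Sigma h_N,h_N\rangle.$$
The element $h_N$ converges in law to $\mu$ in the first case, and to a centered Gaussian element with covariance $\Sigma\ne0$ in the second. In each case the denominator has an a.s. positive limit. Lemma 1(2) gives $A_1\ne0$ w.h.p. and $\omega_1=O_p(1/N)$.

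If $\lambda_2=0$, then a.s. $A_d=A_1$ for all $d$, and Theorem 1 with $\mathcal D=\{1\}$ proves both error statements. Otherwise Lemma 1(1) gives $\max_d\omega_d=O_p(1/N)$. Since $\kappa_d\le N\omega_d^2$, Theorem 1 gives the stated rate. It also gives $\Delta_N(\{1,\dots,d_0\})\xrightarrow{p}0$ for each fixed $d_0\ge2$.

Apply Lemma 3 to each matrix $a_ia_i^\top$ and sum. Conditionally on $\mathbf z$,
$$\mathbb E\max_{d\ge d_0}|T_d-T_{d_0}|+\mathbb E\max_{d\ge d_0}|T_d^*-T_{d_0}^*|\le C\sum_{i>d_0}\hat\lambda_i.$$
When these maxima are at most $\epsilon s_{d_0}$, the constraints at levels $d\ge d_0$ are sandwiched between single constraints at level $d_0$, with thresholds $\min_{d\ge d_0}t_d\pm\epsilon s_{d_0}$. By Markov's inequality and Lemma 5,
$$\Delta_N(\{1,\dots,N\})\le\Delta_N(\{1,\dots,d_0\})+C\sqrt\epsilon+\frac{C}{\epsilon\hat\lambda_2}\sum_{i>d_0}\hat\lambda_i.$$
Let $n_*\to\infty$, then $d_0\to\infty$, then $\epsilon\to0$.

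For the limit laws it now suffices to show that the eigenvalues of $A_d$ converge in $\ell^2$ to $(\sigma_i)$.

In case 1, the nonzero eigenvalues are those of $\operatorname{diag}(\hat\lambda_i)_{i\le d}-\hat v\hat v^\top$. Here $\hat v_i$ is the inner product of $\hat\mu$ with the $i$th eigenfunction of $\hat{\mathcal T}$. Replacing $\hat\lambda_i$ by $\lambda_i$ changes the spectrum by $o_p(1)$. The spectrum then depends only on the sums of $\hat v_i^2$ over groups of equal $\lambda_i$, and it does so continuously. For a complete group this sum converges to its population value, because the spectral projection converges. For a group cut at $d$, it is bounded by the sum over the complete group, which tends to zero by assumption.

In case 2, $\operatorname{tr}(A_N-A_d)\le\sum_{i>d}\hat\lambda_i\xrightarrow{p}0$. The nonzero eigenvalues of $A_N$ are those of $\hat\Sigma$, and the Hoffman–Wielandt inequality completes the proof. ∎

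### A.6 Proof of Theorem 3

Suppose $\tau=\min(d,q)/N\to0$, and take $\mathcal D=\{1,\dots,d\}$. By Proposition 1, w.h.p.
$$\sum_{\mathcal B}\kappa_{\mathcal B}^{1/5}\le C\sum_{i:\,2^i\le N}\{\min(2^i/N,\tau)+N^{-c}\}^{1/5}\le C\tau^{1/5}\log(e/\tau)+o(1).$$
The second term in Theorem 1 is $O(N^{-c/14}\log^2N)$. So statement 1 implies statement 2, which implies statement 3. Statement 4 follows because the bootstrap law is w.h.p. continuous.

Now suppose $\min(d,q)\ge\epsilon_0N$. We still have $\omega_d\xrightarrow{p}0$. By (16) with $\mathcal D=\{d\}$, the conditional Lévy distance between $T_d/s_d$ and $g^\top A_d^\circ g/s_d$ tends to zero.

Both $g^\top A_d^\circ g/s_d$ and $T_d^*/s_d$ are weighted sums of independent centered $\chi^2_1$ variables. Their weights are at most $2\|A_d\|_{\rm op}/s_d=o_p(1)$ in absolute value. Their variances are $2(1-\kappa_d)$ and $2$. By Lyapunov's theorem, their Lévy distances from the centered normal laws with these variances tend to zero.

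The critical value for $T_d/s_d$ therefore tends to $\sqrt2\,\Phi^{-1}(1-\alpha)$. This number is positive, so (3) follows even if $\kappa_d\to1$. Finally, $\kappa_d\ge c\epsilon_0^3$ w.h.p., so the limit superior of the size is below $\alpha$. If statement 1 fails, this argument applies along a subsequence, and statement 4 fails. ∎

### A.7 Proof of Proposition 2

Work first with $h=0$, where B3 holds. Since $\|HKH\|_{\rm op}=o_p(1)$ and $\hat\lambda_1\ge c$ w.h.p., equations (4) and (14) show that
$$\|A_1/s_1-\hat\psi\hat\psi^\top\|_F=o_p(1),\qquad\hat\psi=H\psi/\|H\psi\|.$$
By Lemma 3, $T_1/s_1=T(\hat\psi\hat\psi^\top)+o_p(1)$. Let $\bar\psi_X,\bar\psi_Y$ and $\hat v_X,\hat v_Y$ be the sample means and unbiased sample variances of $\psi$ in the two groups. Formula (2) gives
$$T(\hat\psi\hat\psi^\top)=\frac{(N-1)nm}{N\|H\psi\|^2}\Big\{(\bar\psi_X-\bar\psi_Y)^2-\frac{\hat v_X}n-\frac{\hat v_Y}m\Big\}.$$
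Each of $\hat v_X$, $\hat v_Y$ and $\|H\psi\|^2/N$ equals $(2/q)(1+o_p(1))$. Hence
$$T_1/s_1=\frac{nmq}{2N}(\bar\psi_X-\bar\psi_Y)^2-1+o_p(1).$$

The likelihood ratio of the alternative has second moment $(1-\tau_N^2)^{-nq/2}=O(1)$. By contiguity, the last display also holds under the alternative. There the central limit theorem gives $\sqrt{nmq/(2N)}(\bar\psi_X-\bar\psi_Y)\xrightarrow{d}\mathcal N(h,1)$. The law of $T_1^*/s_1$ is exactly $\chi_1^2-1$, and the result follows. ∎

### A.8 Proof of Corollary 1

Given $\mathbf z$, the event $\{\mathcal M\le t\}$ is one of the events in the definition of $\Delta_N(\{1,\dots,\bar d\})$. The law of $\mathcal M^*$ is w.h.p. continuous. The size statements therefore follow from Theorems 2 and 3.

Lemma 4 holds for any pooled sample and gives $\mathbb E[(\mathcal M^*)^2\mid\mathbf z]\le C\log^3N$. The critical value is thus $O(\log^{3/2}N)$. Under a fixed alternative, $\tilde D_N^N/N$ is the usual unbiased MMD estimator and converges to $\|\mu_P-\mu_Q\|^2>0$. Also $\operatorname{tr}\hat\Gamma_N^2=O(1)$. Hence $\mathcal M/N$ is w.h.p. bounded away from zero. ∎

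## Appendix B. Additional Technical Results

### B.1 Two Quoted Inequalities

**(F1)** (Billingsley, 1999, Theorem 10.2, with Markov's inequality.) Let $Y_0=0$ and $0=\upsilon_0\le\dots\le\upsilon_d$. If $\mathbb E(Y_{i'}-Y_i)^4\le(\upsilon_{i'}-\upsilon_i)^2$ for all $i<i'\le d$, then $\mathbb P(\max_{i\le d}|Y_i|\ge t)\le C\upsilon_d^2/t^4$ for $t>0$.

**(F2)** (Carbery and Wright, 2001, Theorem 8.) If $F$ is a nonzero polynomial of degree at most two in a standard Gaussian vector, then $\mathbb P\{|F|\le\epsilon(\mathbb EF^2)^{1/2}\}\le C\sqrt\epsilon$ for $\epsilon>0$.

### B.2 Coupling the Labels

**Lemma 3.** *Assume $H_0$ and condition on $\mathbf z$. There is a random linear functional $T$, defined on symmetric matrices with $A\mathbf 1=0$, such that $T_d=T(A_d)$. The labels can be coupled with i.i.d. standardized variables $\varepsilon_j'$, bounded by $\sqrt{N/n_*}$, so that for every such $A$,*
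$$\|T(A)-\varepsilon'^\top A^\circ\varepsilon'\|_{L^2}\le Cn_*^{-1/4}\|A\|_F.$$
*In particular, $\|T(A)\|_{L^2}\le C\|A\|_F$.*

*Proof.* Define $T(A)$ by substituting $NA$ for $K^{(d)}$ in (2) and multiplying by $(N-1)\hat p(1-\hat p)/N$. Formula (2) ignores the diagonal and is unchanged when entries of the form $t_j+t_l$ are added. Hence $T_d=T(A_d)$.

For the same reason we may replace $A$ by the matrix $\tilde A$ with zero diagonal and
$$\tilde A_{jl}=A_{jl}+\frac{A_{jj}+A_{ll}}{N-2}-\frac{\operatorname{tr}A}{(N-1)(N-2)}\qquad(j\ne l).$$
It satisfies $\tilde A\mathbf 1=0$ and $\|\tilde A-A^\circ\|_F\le CN^{-1/2}\|A\|_F$. Its two within-group sums both equal $\xi^\top\tilde A\xi$, and its between-group sum is the negative of this. With $\varepsilon=(\xi-\hat p\mathbf 1)/\sqrt{\hat p(1-\hat p)}$, we obtain
$$T(A)=c_{n,m}\,\varepsilon^\top\tilde A\varepsilon,\qquad c_{n,m}=\frac{nm(N-1)^2(N-2)}{N^3(n-1)(m-1)}=1+O(1/n_*).$$

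By symmetry assume $n\le m$. Take a uniform permutation $\pi$ and an independent $n'\sim\mathrm{Bin}(N,\hat p)$. Let $\xi$ and $\xi'$ indicate the first $n$ and the first $n'$ indices in the order $\pi$. Then $\xi'$ has i.i.d. Bernoulli entries. Let $\varepsilon'$ be its standardization.

Write $B_{jl}=\tilde A_{\pi(j)\pi(l)}$, and let $(N)_i$ be the falling factorial. The zero row sums give
$$\mathbb EB_{12}^2=\frac{\|\tilde A\|_F^2}{(N)_2},\qquad\mathbb EB_{12}B_{13}=-\frac{\|\tilde A\|_F^2}{(N)_3},\qquad\mathbb EB_{12}B_{34}=\frac{2\|\tilde A\|_F^2}{(N)_4}.$$
The sum of $B_{jl}$ over any fixed set of $e$ unordered pairs therefore has second moment at most $Ce\|\tilde A\|_F^2/N^2$.

Given $n'$, the difference $\xi^\top\tilde A\xi-\xi'^\top\tilde A\xi'$ is, up to sign, twice such a sum with $e\le|n'-n|\max(n,n')$. The expectation of this last quantity is at most $2n^{3/2}$. Since $\hat p(1-\hat p)\ge n/(2N)$,
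$$\mathbb E(\varepsilon^\top\tilde A\varepsilon-\varepsilon'^\top\tilde A\varepsilon')^2\le Cn^{-1/2}\|A\|_F^2.$$
Finally, $\|\varepsilon'^\top(c_{n,m}\tilde A-A^\circ)\varepsilon'\|_{L^2}=\sqrt2\|c_{n,m}\tilde A-A^\circ\|_F\le Cn^{-1/2}\|A\|_F$. ∎

### B.3 A Maximal Inequality

The next lemma is the Rademacher–Menshov decomposition, applied to increasing matrices. Here and in Lemma 5, assume $A_d\ne0$ on $\mathcal D$.

**Lemma 4.** *There is a finite family $\mathcal J$ of symmetric matrices with zero row sums such that, for every real linear functional $\mathcal L$,*
$$\max_{d\in\mathcal D}\mathcal L(A_d/s_d)^2\le C\ell\sum_{J\in\mathcal J}\mathcal L(J)^2.$$
*Moreover, $\sum_J\|J\|_F^2\le C\ell^2$, and $\sum_J\|J\mathbf e_j\|^2\le C\ell^2\omega$ for every $j$.*

*Proof.* For a block $d_1<\dots<d_t$, consider the increments $A_{d_1},A_{d_2}-A_{d_1},\dots,A_{d_t}-A_{d_{t-1}}$. Put into $\mathcal J$ their sums over dyadic subintervals of $\{1,\dots,t\}$, divided by $s_{d_1}$. Each $A_d/s_{d_1}$ in the block is a sum of at most $C\ell$ members. The first claim follows by Cauchy–Schwarz.

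If positive semi-definite matrices $J_i$ satisfy $\sum_iJ_i\preceq A$, then
$$\sum_i\|J_i\|_F^2\le\|A\|_F^2,\qquad\sum_i\|J_i\mathbf e_j\|^2\le\|A\|_FA_{jj}.$$
Apply this to the members at one dyadic scale, with $A=A_{d_t}/s_{d_1}$. By Lemma 1(1), the right sides are at most $4$ and $4\omega$. There are at most $C\ell$ scales in each block, and at most $C\ell$ blocks because $\mathcal D$ is an interval. ∎

### B.4 Anti-Concentration for Nested Truncations

**Lemma 5.** *Let $d_1$ be the least element of a block $\mathcal B$, and put $F=\max_{d\in\mathcal B}(T_d^*-t_d)$. For all real $t_d$ and $x$, and all $\epsilon>0$,*
$$\mathbb P_{\mathbf z}(x\le F\le x+\epsilon s_{d_1})\le C\sqrt\epsilon.$$

*Proof.* Put $A=A_{d_1}$ and rescale so that $\|A\|_F=1$. Then $F(g)=g^\top Ag+\varphi(g)$, where
$$\varphi(g)=\max_{d\in\mathcal B}\{g^\top(A_d-A)g-\operatorname{tr}A_d-t_d\}$$
is convex.

Suppose first that $\|A\|_{\rm op}^2\ge1/2$. Condition on the part of $g$ orthogonal to a top eigenvector of $A$, and let $\tau$ be the remaining coordinate. Then $F(\tau)-\|A\|_{\rm op}\tau^2$ is convex. On either side of the minimizer of $F$, it follows that $|F(\tau)-F(\tau')|\ge\|A\|_{\rm op}(\tau-\tau')^2$. The set $\{\tau:x\le F\le x+\epsilon\}$ thus has Lebesgue measure at most $C\sqrt\epsilon$.

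Suppose now that $\|A\|_{\rm op}^2<1/2$. Let
$$\mathcal U=\operatorname{span}\{u_i:i\le d_1,\ \hat\lambda_i>0\},\qquad\mathcal V=\mathcal U\cap\mathbf 1^\perp,$$
and let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $v\in\mathcal V$ and $i>d_1$, we have $u_i^\top Hv=u_i^\top v=0$. Hence $\varphi(g)$ does not depend on $\Pi g$.

The space $\mathcal V$ has codimension at most one in $\operatorname{range}(A)=H\mathcal U$. By interlacing,
$$\|\Pi A\Pi\|_F^2\ge1-\|A\|_{\rm op}^2>1/2.$$
Given $(I-\Pi)g$, the variable $F-x$ is therefore a quadratic polynomial in a Gaussian vector, with variance at least $2\|\Pi A\Pi\|_F^2>1$. Inequality (F2) completes the proof. ∎
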